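# Joint Detection and Estimation of Any Number of Sinusoids in Polynomial Time: An Average-Case Guarantee for Population Monte Carlo at Every Fixed SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of computing the joint posterior of the number of sinusoids in white Gaussian noise and of their parameters. Given their number, the sinusoids are *a priori* independent and identically distributed, and accuracy is averaged over data drawn from the model. We prove that a Population Monte Carlo (PMC) algorithm approximates the evidence, the order posterior, and a posterior sample in polynomial time whenever the prior signal-to-noise ratio (SNR) per unit frequency is bounded by a constant $s$. No frequency separation is needed, and the number of sinusoids may be proportional to the record length $n$, or larger. The algorithm has $O(\log n)$ iterations, uses no Markov chain, and takes polylogarithmic parallel time. The degree of the polynomial is $O(\log^2(2+s))$. For $s\ge1$, no method that merges two independently generated half-band populations can improve this order for all such priors. If the prior has at most $n^{1-\gamma}$ sinusoids per unit frequency for a fixed $\gamma>0$, a variant remains polynomial even when $s$ grows polynomially in $n$. The results also cover uniform linear arrays with a fixed number of snapshots.**

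***Index Terms*—Bayesian methods, computational complexity, line spectral estimation, model selection, Population Monte Carlo (PMC).**

## I. Introduction

Deciding how many sinusoids are present in a noisy record is a basic model selection problem. Its Bayesian solution requires, for each order $k$, the integral of a multimodal function of $k$ frequencies, and the cost of direct quadrature is exponential in $k$. The integral has been approached by large-sample expansions [2], by Reversible Jump Markov Chain Monte Carlo (RJMCMC) [3], [4], and by variational methods [5]. The expansions and variational methods have errors that the user cannot control, and Markov chains can be slowed by phase transitions [6].

Hong, Bugallo, and Djurić [1] proposed PMC [7] for this problem because it needs no burn-in and can be parallelized. They proved consistency as the population grows, and they left the convergence rate and the parallel implementation open. Both questions lead to a more basic one: can this posterior be computed efficiently at all when there are many sinusoids?

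To our knowledge, later work has not answered it. Parallel trans-dimensional samplers are used in practice [8], but the finite-sample bounds for samplers with Markov moves assume that those moves mix [9], [10]. Polynomial-time posterior sampling is known for sparse regression with about $k^{3/2}$ random measurements [11], a setting that excludes nearly equal frequencies and orders proportional to $n$. Efficient spectral estimators either assume separated frequencies [12] or recover the signal up to a multiple of the noise level [13], [14]. They do not compute the posterior. In compressed sensing with i.i.d. matrices and proportional sparsity, Bayes-optimal inference is believed to be computationally hard in a whole range of parameters, although spatially coupled matrices avoid this range [15].

In this paper, we show that sinusoids with independent priors have no such hard range. At every fixed SNR, and for any number of sinusoids, a PMC algorithm approximates the posterior in polynomial time for data drawn from the model. The reason is that two frequency bands interact only through spectral leakage. We prove that $O(\log n)$ bits describe this leakage accurately enough, however many sinusoids produce it. A polynomial population can cover that many bits.

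The algorithm is an instance of divide-and-conquer sequential Monte Carlo [16], whose unbiasedness and limit theory are studied in [16], [17]. Splitting the spectrum into bands is also established practice [18]. Our analysis uses the truncation argument of Chatterjee and Diaconis [19] and expansions of the fast multipole type [20]. The logarithmic size of the interaction between bands is classical for linear problems [21], [22]. Our contribution is a choice of band likelihoods for which the nonlinear, trans-dimensional posterior provably needs only a polynomial population.

Section II formulates the problem. Section III gives the algorithm and the three theorems, and Section IV applies them to sinusoid detection and direction of arrival (DOA) estimation. Section V concludes, and the proofs are in the Appendices.

## II. Formulation of the Problem

We observe $L$ snapshots of length $n\ge2$. Under the model $\mathcal M_k$, the parameter is an unordered collection $x=\{(f_j,\mathbf a_j)\}_{j=1}^k$ with $\mathbf a_j\in\mathbb C^L$. In the *complex case*, $f_j\in[0,1)$ and

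$$\mathbf u(x)[t,l]=\sum_{j=1}^k a_{j,l}\,e^{2\pi\mathrm i f_jt},\qquad 0\le t<n,\quad 1\le l\le L. \tag{1}$$

In the *real case*, $f_j\in[0,1/2]$ and $\mathbf u(x)$ is the real part of (1). We regard $\mathbf u(x)$ as a vector in $\mathbb R^d$, with $d=2nL$ or $d=nL$. The observation is

$$\mathbf y=\sigma\big(\delta\,\mathbf u(x)+\mathbf z\big),\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d), \tag{2}$$

where $\mathbf z$ is independent of the parameters. The noise level $\sigma$ and the amplitude scale $\delta$ may be unknown. We make three assumptions on the prior.

1. The triple $(k,\sigma,\delta)$ has any distribution with $0\le k\le K$, $|\log\sigma|\le A$, and $0\le\delta\le1$, where $K,A\ge1$.
2. Given this triple, the pairs $(f_j,\mathbf a_j)$ are i.i.d. with a distribution $\nu_k$ that depends only on $k$.
3. For all $k$, all $l$, and every frequency set $U$ of length $|U|$,

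$$k\,E_{\nu_k}\big[|a_l|^2\,1\{f\in U\}\big]\le s\,|U|. \tag{3}$$

If the frequencies are uniform and independent of the amplitudes, (3) bounds the expected sum of the SNRs of the sinusoids by a constant times $s$. Nothing else is required of the amplitudes.

The algorithm returns an estimate $\widehat Z$ of the evidence $p(\mathbf y)$ and a random measure $\widehat\pi$ on $(k,x,\sigma,\delta)$. For $0<\varepsilon<1$, we call it *$\varepsilon$-accurate* if

$$E\left|\frac{\widehat Z}{p(\mathbf y)}-1\right|\le\varepsilon,\qquad E\sum_{k=0}^K\big|\widehat\pi(k)-p(k|\mathbf y)\big|\le\varepsilon, \tag{4}$$

and if, for every measurable $F(\mathbf y,k,x,\sigma,\delta)$ with $|F|\le1$,

$$E\big|\widehat\pi(F)-E[F|\mathbf y]\big|\le\varepsilon. \tag{5}$$

The expectations are over the algorithm and over data drawn from the model.

By (4), selecting the order that maximizes $\widehat\pi(k)$ has error probability within $\varepsilon$ of the exact maximum *a posteriori* (MAP) rule. By (5) for indicator functions, the law of a sample from $\widehat\pi$ is within $\varepsilon$ of the posterior in total variation, on average over $\mathbf y$.

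Real arithmetic, comparisons, elementary functions, and draws from the priors and from standard distributions have unit cost. We write $\varphi$ for the standard normal density on the subspace in question, and $C$ for an absolute constant that may change between occurrences.

## III. Proposed Algorithm

### A. Populations on Frequency Bands

Fix $(k,\sigma,\delta)$ and divide $\mathbf y$ by $\sigma$. For now, replace the $k$ sinusoids by a Poisson number of draws from $\nu_k$, with mean $k$. Disjoint frequency bands are then independent *a priori*.

Assign a sinusoid to bin $b$ of the discrete Fourier transform (DFT) if $nf$ lies in the cell $(b-\frac12,b+\frac12]$ modulo $n$. The bins are $0,\dots,n-1$ in the complex case and $0,\dots,\lfloor n/2\rfloor$ in the real case. Halving the set of bins repeatedly gives a binary tree of *bands* with fewer than $2n$ nodes.

For a band $I$, let $x_I$ be its sinusoids, $\mu_I$ their Poisson prior, and $\mathbf u_I=\delta\mathbf u(x_I)$ their signal. Let $\mathbf P_I$ be the orthogonal projection that keeps the DFT coefficients in $I$, together with their mirror images in the real case. Then

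$$\mathbf P_I\mathbf y=\mathbf P_I\mathbf u_I+\mathbf P_I\mathbf u_{I^c}+\mathbf P_I\mathbf z.$$

The middle term is the leakage into $I$. A population on $I$ does not know it, and we consider two ways to deal with this.

The first is to simulate it. Independently for each band, draw $M$ copies $\mathbf v_I^{(m)}$ of $\mathbf P_I\mathbf u_{I^c}$ from the prior, and define the band likelihood

$$\ell_I(x_I)=\frac1M\sum_{m=1}^M\varphi\big(\mathbf P_I(\mathbf y-\mathbf u_I)-\mathbf v_I^{(m)}\big). \tag{6}$$

The second is to project it out. Put $\mathbf h(\xi)=n^{-1/2}(e^{2\pi\mathrm i\xi t/n})_{t=0}^{n-1}$ and

$$\boldsymbol\Sigma_I=\int\mathbf P_I\mathbf h(\xi)\mathbf h(\xi)^{\mathsf H}\mathbf P_I\,d\xi.$$

The integral is over $\xi\in\mathbb R/n\mathbb Z$ outside the cells of $I$ and, in the real case, outside their mirror images. Let $\mathbf Q_I$ project each snapshot onto the span of the eigenvectors of $\boldsymbol\Sigma_I$ that lie in the range of $\mathbf P_I$ and have eigenvalue at most $\tau$. These projections do not depend on the data, and we take them as precomputed. Define

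$$\ell_I(x_I)=\varphi\big(\mathbf Q_I(\mathbf y-\mathbf u_I)\big). \tag{7}$$

At the root there is no leakage, so both (6) and (7) equal the exact likelihood.

### B. PMC for Model Selection

Each iteration resamples the populations of two neighboring bands, joins the samples in pairs, and reweights them. At the root we undo the Poisson replacement by keeping only samples with exactly $k$ sinusoids. This event has prior probability $\varpi_k=e^{-k}k^k/k!\ge1/(e\sqrt K)$, with $\varpi_0=1$. Table I gives the procedure.

**TABLE I. Proposed algorithm, with population size $N=M^{12}$**

> For each $k$ with $p(k)>0$, draw $M$ pairs $(\sigma,\delta)$ from $p(\sigma,\delta|k)$. For each pair, run steps 1–3 independently.
>
> 1. At each leaf $I$, draw $x_I^{(1)},\dots,x_I^{(N)}$ from $\mu_I$. Set $w_I^{(i)}=\ell_I(x_I^{(i)})/N$ and $\widehat Z_I=\sum_iw_I^{(i)}$.
> 2. Move up the tree. At a band $I$ with children $I_1,I_2$, for $i=1,\dots,N$, independently resample $x'$ from $I_1$ and $x''$ from $I_2$ according to their weights. Set
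> $$x_I^{(i)}=x'\cup x'',\qquad w_I^{(i)}=\frac{\widehat Z_{I_1}\widehat Z_{I_2}}{N}\,\frac{\ell_I(x_I^{(i)})}{\ell_{I_1}(x')\,\ell_{I_2}(x'')},\qquad\widehat Z_I=\sum_iw_I^{(i)}.$$
> 3. At the root, multiply the weight of each sample with exactly $k$ sinusoids by $p(k)\sigma^{-d}/(M\varpi_k)$. Set the other weights to zero.
>
> Collect the root samples of all runs. Return their total weight $\widehat Z$ and their normalized measure $\widehat\pi$. If $\widehat Z=0$, use equal weights.

Suppose $M\ge nLK$. The expected work is then $M^{O(1)}$. There are at most $\lceil\log_2n\rceil+1$ iterations, each consisting of independent draws, sums, prefix sums, and binary searches. The expected parallel time on $M^{O(1)}$ processors is therefore $O(\log n\,\log M)$.

### C. Convergence

The main result places no restriction on the number or spacing of the sinusoids.

*Theorem 1:* There is an absolute constant $C$ such that, for every prior satisfying assumptions 1–3, the algorithm with band likelihoods (6) is $\varepsilon$-accurate whenever

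$$M\ge\left(\frac{nLKA}{\varepsilon}\right)^{CL\log^2(2+s)}. \tag{8}$$

Thus, for fixed $s$ and $L$, accuracy $\varepsilon$ is attained with expected work polynomial in $n$, $K$, $A$, and $1/\varepsilon$, and expected parallel time $O(\log n\,\log(nKA/\varepsilon))$.

*Proof:* See Appendices A and B. ■

For sparser spectra, the SNR may grow with $n$.

*Theorem 2:* Fix $L$, $0<\gamma<1$, and $c\ge1$. In addition to assumptions 1–3, suppose that $s,A,1/\varepsilon\le n^c$ and

$$k\,\nu_k(f\in U)\le n^{1-\gamma}|U|\quad\text{for all }k\le K\text{ and all }U. \tag{9}$$

There are $C'$ and $n_0$, depending only on $L,\gamma,c$, such that the algorithm with band likelihoods (7) and $\tau=n^{-2c-7}$ is $\varepsilon$-accurate whenever $n\ge n_0$ and $M\ge n^{C'}$.

*Proof:* See Appendices A and C. ■

The last result shows that the squared logarithm in (8) is inherent in merging independent bands.

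*Theorem 3:* Fix $s>0$. Consider the complex case with $L=\sigma=\delta=1$ and $k=K=n^5$, uniform frequencies, and independent circular Gaussian amplitudes of variance $s/K$. Suppose a method generates a list of $N'$ configurations on each of two complementary half circles of frequencies, the two lists being independent given $\mathbf y$. It then returns the union of one member of each list, chosen in any way. If its output is within $1/2$ of the posterior in average total variation, then, as $n\to\infty$,

$$N'\ge n^{\log^2(1+s/2)/(2\pi^2)-o(1)}.$$

*Proof:* See Appendix D. ■

### D. Discussion

For even $n$ and the prior of Theorem 3, Table I is a method of the stated kind with $N'=M^{13}$. The upper and lower exponents therefore agree up to a constant factor for $s\ge1$. Theorem 3 restricts this class of methods and is not a hardness result for the problem.

The guarantees are averages, but $\varepsilon$ can be any inverse polynomial. Conditionally on an event of probability $p_0$ under the model, the errors in (4) and (5) are at most $\varepsilon/p_0$. This covers a prescribed true order, or a pair of frequencies a fraction of a bin apart, whenever that event has inverse polynomial probability.

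Our priors differ from those in [1] and [4], where the amplitudes have a joint covariance that depends on all the frequencies. We do not cover that prior, noise with an unknown covariance matrix, or arbitrary data records. The constants have not been optimized, and we make no claim about speed on short records.

## IV. Examples

### A. Detection and Estimation of Sinusoids in White Noise

Take the real case with $L=1$. Let $k$ be uniform on $\{0,\dots,K\}$, let the frequencies be uniform, and let the amplitudes be independent Gaussians. Give $\sigma$ the Jeffreys prior on $[e^{-A},e^A]$, and let $A$ and $1/\varepsilon$ be polynomial in $n$.

If the total SNR is bounded, Theorem 1 gives polynomial time for every polynomial $K$. This includes $K$ proportional to $n$, where a positive fraction of the sinusoids lie within one bin of a neighbor.

If instead the SNR of each sinusoid is fixed, as in the experiments of [1], then $s=O(K)$. Theorem 2 gives polynomial time for $K\le n^{1-\gamma}/2$. Theorem 1 gives time $n^{O(\log^2(2+K))}$ for every $K\le n$.

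### B. Detection of Number of Sources and Estimation of DOA

For a uniform linear array in white noise, $n$ is the number of sensors and $2\pi f_j$ is the electrical angle of source $j$. The amplitudes of one source may depend on each other arbitrarily across snapshots, and they need not have zero mean. For fixed $L$ and $s$, Theorem 1 approximates the MAP number of sources and the posterior of the directions in polynomial time. This holds even when there are more sources than sensors.

## V. Conclusion

For independent priors and data drawn from the model, joint Bayesian detection and estimation of sinusoids takes polynomial work and polylogarithmic parallel time at every fixed SNR. Importance sampling and resampling suffice. It remains open whether another method is polynomial when the order is proportional to $n$ and the SNR also grows polynomially.

## Appendix A
## Propagation of Errors

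In Appendices A–C, let $\eta=\varepsilon/(400nK^2)$. We use three elementary facts. First, if $\mathbf y$ has density $p$ and $q$ is another probability density, Markov's inequality gives (cf. [23])

$$P\big(q(\mathbf y)>p(\mathbf y)/\eta\big)\le\eta. \tag{10}$$

Second, for standard normal $\mathbf z$ and fixed $\boldsymbol\Delta$,

$$E\big[\varphi(\mathbf z)/\varphi(\mathbf z+\boldsymbol\Delta)\big]=e^{\|\boldsymbol\Delta\|^2}. \tag{11}$$

Third, let $x^{(i)}$ be i.i.d. from $\mu$, let $g\ge0$ with $\mu(g)=1$, and let $|F|\le1$. For every $T>0$,

$$E\Big|\frac1N\sum_i(Fg)(x^{(i)})-\mu(Fg)\Big|\le\sqrt{T/N}+2\mu\big(g1\{g>T\}\big). \tag{12}$$

As in [19], this follows by bounding the part with $g\le T$ through its variance and the remainder through its mean.

Now consider one run, in the normalized Poisson model of Section III-A. Write $\mu$ for the full prior and $\ell$ for the exact likelihood. Set

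$$Z_I=\mu_I(\ell_I),\qquad g_I=\frac{\ell(x)}{p(\mathbf y|x_{I^c})}.$$

Define $r_I=g_I$ at a leaf, and otherwise

$$r_I=g_I\,\frac{Z_{I_1}Z_{I_2}}{\ell_{I_1}(x_{I_1})\,\ell_{I_2}(x_{I_2})}. \tag{13}$$

In probability statements, $r_I$ is evaluated at the $x$ that generated $\mathbf y$, and the simulated leakage vectors are also random.

*Lemma 1:* Suppose $P(r_I>T)\le7\eta$ for every band, and $N\ge T/\eta^2$. Then, for every $F(\mathbf y,x)$ with $|F|\le1$, the root population before step 3 satisfies

$$\int E\Big|\sum_iw^{(i)}F(\mathbf y,x^{(i)})-\mu(F\ell)\Big|\,d\mathbf y\le30n\eta.$$

*Proof:* Let $\widehat\mu_I$ put mass $w_I^{(i)}/\ell_I(x_I^{(i)})$ at $x_I^{(i)}$. Condition on $\mathbf y$ and the simulated leakage vectors. Given the two child populations, the mean of $\widehat\mu_I$ is $\widehat\mu_{I_1}\otimes\widehat\mu_{I_2}$. The children are independent, so induction gives $E\widehat\mu_I=\mu_I$ and $E\widehat Z_I=Z_I$.

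Define

$$\mathcal E_I=\int d\mathbf y\int\mu_{I^c}(dx_{I^c})\;E\big|(\widehat\mu_I-\mu_I)(F\ell)\big|,$$

where $x_{I^c}$ is held fixed inside the absolute value and $E$ averages over all randomness of the run. At an internal node,

$$\widehat\mu_I-\mu_I=(\widehat\mu_I-\widehat\mu_{I_1}\otimes\widehat\mu_{I_2})+(\widehat\mu_{I_1}-\mu_{I_1})\otimes\widehat\mu_{I_2}+\mu_{I_1}\otimes(\widehat\mu_{I_2}-\mu_{I_2}).$$

In the second term, move the absolute value inside the integral against $\widehat\mu_{I_2}$. Independence and unbiasedness show that this term contributes at most $\mathcal E_{I_1}$. Similarly, the third contributes at most $\mathcal E_{I_2}$.

For the first term, also fix $x_{I^c}$, and split $Fg_I$ according to whether $r_I\le T$. Given the children, the variance of $\widehat\mu_I(Fg_I1\{r_I\le T\})$ is at most

$$\frac{\widehat Z_{I_1}\widehat Z_{I_2}}N(\widehat\mu_{I_1}\otimes\widehat\mu_{I_2})\Big(\frac{g_I^21\{r_I\le T\}}{\ell_{I_1}\ell_{I_2}}\Big)\le\frac TN\cdot\frac{\widehat Z_{I_1}\widehat Z_{I_2}}{Z_{I_1}Z_{I_2}}\cdot(\widehat\mu_{I_1}\otimes\widehat\mu_{I_2})(g_I).$$

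The last two factors each have mean one. By the Cauchy–Schwarz inequality, this part has expected absolute error at most $\sqrt{T/N}$. The other part contributes at most $2\mu_I(g_I1\{r_I>T\})$.

Multiplying by $p(\mathbf y|x_{I^c})$ and integrating gives $\sqrt{T/N}+2P(r_I>T)\le15\eta$. Hence $\mathcal E_I\le\mathcal E_{I_1}+\mathcal E_{I_2}+15\eta$. At a leaf, (12) gives $\mathcal E_I\le15\eta$. Summing over the nodes proves the lemma. ■

*Lemma 2:* Let $W=\lceil d+(nLKs/\eta)^{1/2}\rceil$. If the hypotheses of Lemma 1 hold for every $(k,\delta)$, and $M\ge8e^{10}AW^2/\eta^4$, then the algorithm is $\varepsilon$-accurate.

*Proof:* We bound

$$\int E\big|\widehat Z\,\widehat\pi(F)-p(\mathbf y)E[F|\mathbf y]\big|\,d\mathbf y. \tag{14}$$

Conditioned on having $k$ points, the Poisson prior consists of $k$ i.i.d. draws from $\nu_k$. Apply Lemma 1 to $F$ times the indicator of this event. Replacing every run by its exact integral then changes (14) by at most $30e\sqrt K\,n\eta$.

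It remains to bound the error from sampling $(\sigma,\delta)$. Move the absolute value inside the integral over $(k,x)$ and use (12). For any $T'$, this error is at most

$$\sqrt{T'/M}+2P(r'>T'),\qquad r'=\frac{p(\mathbf y|k,x,\sigma,\delta)}{p(\mathbf y|k,x)}.$$

By (3), $E\|\mathbf u(x)\|^2\le nLKs$, so $\|\mathbf u(x)\|\le W$ except with probability $\eta$. Take a grid of mesh $1/W$ in $(\log\sigma,\delta)$ with at most $8AW^2$ points. Let $q$ be the average of $p(\mathbf y|k,x,\sigma',\delta')$ over the grid.

Some grid point satisfies $1\le\sigma'/\sigma\le e^{1/W}$ and $|\delta-\delta'|\le1/W$. For this point,

$$\frac{p(\mathbf y|k,x,\sigma,\delta)}{p(\mathbf y|k,x,\sigma',\delta')}\le e\,\frac{\varphi(\mathbf z)}{\varphi(\mathbf z+\boldsymbol\Delta)},\qquad\boldsymbol\Delta=\Big(\delta-\frac{\delta'\sigma'}\sigma\Big)\mathbf u(x),\qquad\|\boldsymbol\Delta\|\le3.$$

By (10), (11), and Markov's inequality, $r'\le T':=8e^{10}AW^2/\eta^2$ except with probability $3\eta$. The sampling error is thus at most $7\eta$, and (14) is at most $100nK\eta=\varepsilon/(4K)$.

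Taking $F=1$ gives the first bound in (4). Also,

$$\big|\widehat\pi(F)-E[F|\mathbf y]\big|\le\Big|\frac{\widehat Z\widehat\pi(F)}{p(\mathbf y)}-E[F|\mathbf y]\Big|+\Big|\frac{\widehat Z}{p(\mathbf y)}-1\Big|,$$

so (5) holds with $\varepsilon/(2K)$. Summing over the indicators of the $K+1$ orders gives the second bound in (4). ■

## Appendix B
## Proof of Theorem 1

Call a random vector *$(R,\eta)$-compressible* if, with probability at least $1-\eta$, it lies within distance $\sqrt R$ of a fixed set of at most $e^R$ points. The following properties require no independence:

- A sum of two such vectors is $(4R,2\eta)$-compressible.
- An image under a linear map of norm at most two is $(4R,\eta)$-compressible.
- A concatenation of $L$ such vectors is $(LR,L\eta)$-compressible.

For one snapshot, put $\xi=nf$ and $\alpha=\sqrt n\,\delta a$. The points $(\xi,\alpha)$ form a Poisson process with finite intensity $\Lambda$, and (3) gives

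$$\int_{\xi\in U}|\alpha|^2d\Lambda\le s|U|. \tag{15}$$

The unitary DFT of $\alpha\mathbf h(\xi)$ at bin $m$ is $\alpha D(\xi-m)$, where $D(\omega)=n^{-1}\sum_{t=0}^{n-1}e^{2\pi\mathrm i\omega t/n}$.

*Lemma 3:* Let $m_1\le m_2<m_1+n$ be integers. Consider a Poisson process of finite intensity satisfying (15), with frequencies in $[m_2,m_1+n]$. For every $0<\eta'\le1/2$, the vector

$$\Big(\sum_{(\xi,\alpha)}\alpha D(\xi-m)\Big)_{m_1\le m\le m_2}$$

is $(C\log^2(2+s)\log(n/\eta'),\eta')$-compressible.

*Proof:* By the sum property, and by reflection and conjugation, it suffices to treat the half of the arc adjacent to $m_2$. Write $\xi=m_2+\omega$ and $j_m=\min(m-m_1,m_2-m)$. On this half,

$$\operatorname{dist}(\xi-m,n\mathbb Z)\ge\omega+j_m. \tag{16}$$

Divide the range of $\omega$ into shells $[0,1]$ for $r=0$ and $(2^{r-1},2^r]$ for $r\ge1$, truncating the last. There are $O(\log n)$ shells. In shell $r$, write $\omega=c_r+b_r\zeta$, where $c_r$ is the center, $b_r$ is the half-length, and $|\zeta|\le1$.

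*1) Reduction to moments.* We have

$$D(\xi-m)=(1-e^{2\pi\mathrm i\omega})\,\kappa(\xi-m),\qquad\kappa(v)=\frac1{n(1-e^{2\pi\mathrm iv/n})}.$$

For $|\operatorname{Im}v|\le n$, we have $|\kappa(v)|\le C/\operatorname{dist}(v,n\mathbb Z)$. If $r\ge1$, then $b_r\le c_r/3$. Applying (16) at the center gives $|\kappa(\xi-m)|\le C/(2^r+j_m)$ on the complex disk $|\zeta|\le2$. If $r=0$, the entire function $D(\xi-m)$ satisfies the same bound on that disk.

Put $\beta=2^{-r/2}\alpha(1-e^{2\pi\mathrm i\omega})$ for $r\ge1$, and $\beta=\alpha$ for $r=0$. Cauchy's estimates give

$$\alpha D(\xi-m)=\sum_{p\ge0}\beta\zeta^p\,g_{r,p}(m),\qquad|g_{r,p}(m)|\le\frac{C\,2^{-p}\,2^{r/2}}{2^r+j_m},$$

with deterministic coefficients $g_{r,p}$. By (15), each shell satisfies

$$\int|\beta|^2d\Lambda\le S:=4+2s. \tag{17}$$

Suppose we approximate each shell's moments $\sum\beta\zeta^p$ with error at most $C(3/2)^p$. The error at bin $m$ is then at most

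$$C\sum_{r\ge0}\frac{2^{r/2}}{2^r+j_m}\le\frac C{\sqrt{1+j_m}},$$

so the total squared error is at most $C\log n$. We now encode such approximations, using a self-delimiting code with at most $C\log(2+|v|)$ bits for an integer $v$.

*2) Points with $|\beta|\le\sqrt S$.* Let $T_p$ be their contribution to moment $p$, minus its mean. The mean is deterministic and needs no encoding.

Use the Poisson exponential formula, (17), and $e^v-1-v\le v^2$ for $|v|\le1$. They give $E\exp(\pm\operatorname{Re}T_p/\sqrt S)\le e$, and likewise for the imaginary part. A union bound shows that

$$Y=\sup_{p\ge0}\frac{|T_p|}{(p+1)\sqrt S}\quad\text{satisfies}\quad P(Y>t)\le Ce^{-t/2}.$$

Round $T_p$ to the lattice $(3/2)^p(\mathbb Z+\mathrm i\mathbb Z)$. The resulting integers are at most $1+C\sqrt SY$ in size, and they vanish for $p>C\log(2+\sqrt SY)$. Encoding the number of terms and then the integers takes at most

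$$C\log^2(2+\sqrt SY)\le C(1+Y)\log^2S$$

bits.

*3) Points with $|\beta|>\sqrt S$.* Their number $J$ is Poisson with mean at most one, by (17). Encode $J$. If $J>0$, round each $\beta$ to $\widetilde\beta\in(\mathbb Z+\mathrm i\mathbb Z)/J$, and round its $\zeta$ toward zero to a multiple of $1/(J\lceil|\widetilde\beta|\rceil)$. The total error in moment $p$ is at most $1+p$. The number of bits is at most

$$C+CJ\log(2+J)+C\sum\log|\beta|.$$

Since $P(J=j)\le1/j!$, we have $E\exp(\frac12J\log(2+J))\le C$. For $t=1/\log S$, these points satisfy $|\beta|^t\le\sqrt e\,|\beta|^2/S$. Hence

$$E\exp\Big(t\sum\log|\beta|\Big)=\exp\int_{|\beta|>\sqrt S}(|\beta|^t-1)\,d\Lambda\le e^{\sqrt e}.$$

*4) Total length.* By Hölder's inequality, the code length $B_r$ of shell $r$ satisfies $E\exp(c_0B_r/\log^2S)\le C$ for an absolute $c_0>0$. The shells are independent. Markov's inequality therefore gives

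$$\sum_rB_r\le C\log^2S\,\log(n/\eta')$$

with probability at least $1-\eta'$. The vectors decoded from descriptions of at most this length form the required set. ■

We apply Lemma 3 to $\mathbf P_I\mathbf u_{I^c}$ and $\mathbf P_{I^c}\mathbf u_I$ for every band. For a leaf it also applies to $\mathbf P_I\mathbf u_I$, because the arc is the whole circle when $m_1=m_2$.

In the real case, each DFT coefficient is half the sum of the coefficients of the processes $(\xi,\alpha)$ and $(-\xi,\bar\alpha)$. Both processes avoid the open arc between the first and last bins being observed. Moreover, $I^c$ consists of at most two intervals, and the real projection is a linear image of the coefficients with norm at most $\sqrt2$.

It follows in both cases that the two leakage vectors of every band, and the signal $\mathbf u_I$ of every leaf, are $(R,\eta)$-compressible with

$$R=CL\log^2(2+s)\log(nL/\eta).$$

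For a large enough constant in (8), we have $M\ge e^R/\eta$, and $M$ meets the requirement of Lemma 2. It remains to bound $r_I$.

Let $I$ be an internal node. For $j=1,2$, the leakage into $I_j$ lies, except with probability $\eta$, in one of at most $e^R$ disjoint sets of diameter at most $2\sqrt R$. Let these sets have probabilities $p_i$. The chance that the true leakage falls in a set containing no simulated copy is

$$\sum_ip_i(1-p_i)^M\le e^R/M\le\eta.$$

Except with probability $2\eta$, therefore,

$$\ell_{I_j}(x_{I_j})\ge M^{-1}\varphi(\mathbf P_{I_j}\mathbf z+\boldsymbol\Delta_j),\qquad\|\boldsymbol\Delta_j\|^2\le4R.$$

Let $\mathcal C$ be the approximating set for $\mathbf P_{I^c}\mathbf u_I$, and put

$$q_3=\frac1{|\mathcal C|}\sum_{\mathbf c\in\mathcal C}\varphi\big(\mathbf P_{I^c}(\mathbf y-\mathbf u_{I^c}-\mathbf c)\big),$$

with $q_3=1$ at the root. Except with probability $\eta$, we have $q_3\ge e^{-R}\varphi(\mathbf P_{I^c}\mathbf z+\boldsymbol\Delta_3)$ with $\|\boldsymbol\Delta_3\|^2\le R$. The three vectors $\boldsymbol\Delta_j$ are orthogonal. They and the exceptional events depend only on $x$ and the simulated leakage, not on $\mathbf z$.

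Given $x_{I^c}$ and the simulated leakage, $Z_{I_j}$ is a probability density in $\mathbf P_{I_j}\mathbf y$. Thus $q=Z_{I_1}Z_{I_2}q_3$ is a probability density in $\mathbf y$. With $\boldsymbol\Delta=\sum_j\boldsymbol\Delta_j$,

$$r_I=\frac{q(\mathbf y)}{p(\mathbf y|x_{I^c})}\cdot\frac{\varphi(\mathbf z)}{\ell_{I_1}\ell_{I_2}q_3}\le\frac{q(\mathbf y)}{p(\mathbf y|x_{I^c})}\cdot M^2e^R\,\frac{\varphi(\mathbf z)}{\varphi(\mathbf z+\boldsymbol\Delta)}. \tag{18}$$

Since $\|\boldsymbol\Delta\|^2\le9R$, (10), (11), and Markov's inequality give

$$P(r_I>T)\le7\eta,\qquad T=M^2e^{10R}/\eta^2.$$

At a leaf, let $q$ be the average of $\varphi(\mathbf y-\mathbf u_{I^c}-\mathbf c)$ over the approximating set for $\mathbf u_I$. The same argument gives $P(r_I>e^{2R}/\eta^2)\le3\eta$.

Finally, $N=M^{12}\ge T/\eta^2$. Lemmas 1 and 2 complete the proof. ■

## Appendix C
## Proof of Theorem 2

Here implied constants may depend on $L,\gamma,c$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$. Condition (9) implies $K\le n$, so $\eta\ge n^{-c-3}/400$.

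We first show that the part of the signal discarded by $\mathbf Q_I$ can be predicted, up to a polynomial list, from the data that are kept. The predictor is used only in the proof.

*Lemma 4:* For every band $I$ other than the root, there is a list of $n^{O(1)}$ vectors, determined by $\mathbf Q_I\mathbf y$ and independent auxiliary randomness, with the following property. With probability at least $1-\eta$, one member is within distance $O(1)$ of $(\mathbf I-\mathbf Q_I)\mathbf u_I$.

*Proof:* We first treat one complex snapshot. Regard a configuration as a measure with masses $\alpha$ at the points $\xi$, and write $\mathbf Hx=\sum\alpha\mathbf h(\xi)$. Put $G=n^{\gamma/2}$.

By (9), an arc of length $20G$ contains at most $20n^{-\gamma/2}$ points on average. By a union bound and Markov's inequality, there are $J=O(1)$ and $V=n^{O(1)}$ such that

$$\text{every arc of length }10G\text{ has at most }J\text{ points},\qquad\sum|\alpha|\le V, \tag{19}$$

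except with probability $\eta/(4L)$. Since $\|\mathbf h(\xi)-\mathbf h(\xi')\|\le2\pi|\xi-\xi'|$, any family of configurations with $O(1)$ points and total amplitude at most $V$ has a net of size $n^{O(1)}$ that approximates their signals within distance one.

*1) Tapered sinusoids are kept.* Let $\xi$ lie in the band at distance at least $B\ge G$ from its endpoints. Let $w$ be a smooth function supported in $[0,n-1]$, with

$$|w^{(p)}|\le C_p\big(B/(n\sqrt G)\big)^p\quad\text{for all }p\ge0.$$

For $\xi'$ outside the band, summation by parts $p$ times gives $|\langle w\mathbf h(\xi),\mathbf h(\xi')\rangle|=O(G^{-p/2})$. Hence, for $\mathbf g=w\mathbf h(\xi)$,

$$\|(\mathbf I-\mathbf Q_I)\mathbf g\|^2\le\|\mathbf P_{I^c}\mathbf g\|^2+\tau^{-1}\mathbf g^{\mathsf H}\boldsymbol\Sigma_I\mathbf g\quad\text{is negligible}. \tag{20}$$

*2) Local observations.* Choose a taper $0\le w_0\le1$ that equals one on the middle half of the record and has derivatives $O(n^{-p})$. Let $\mathbf z'$ be an independent copy of the noise. For bins $m\in I$ at distance at least $2G$ from the endpoints, put

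$$Y_m=\langle\mathbf y,\mathbf Q_I(w_0\mathbf h(m))\rangle+\big\langle\mathbf z',\sqrt{1-w_0^2}\,\mathbf h(m)\big\rangle.$$

Given $x$ satisfying (19), this vector is Gaussian. By (20) and summation by parts, its mean and covariance differ negligibly from those of

$$Y_m^\circ=\sum_{|\xi-m|\le G}\alpha\langle w_0\mathbf h(\xi),\mathbf h(m)\rangle+z_m^\circ,$$

where $z^\circ$ is white noise independent of $x$. The two vectors can therefore be coupled to agree except with negligible probability. We construct the list from $Y$ and analyze it with $Y^\circ$.

*3) Local estimates.* Take a smooth nonnegative partition of unity $\chi_b(\xi)=\chi(\xi/G-b)$, with $\chi$ supported in $[-1,1]$. Keep those $b$ for which $bG$ lies in the band at distance at least $3G$ from its endpoints.

Let $x_b^+$ be the points within $2G$ of $bG$. Let $\mathbf A_bx$ be the DFT of $w_0\mathbf Hx$ on the bins within $G$ of $bG$. Take the net of configurations within $2G$ of $bG$ that have at most $J$ points and total amplitude at most $V$. Choose $\widehat x_b$ in this net so that $\mathbf A_b\widehat x_b$ fits the local observations best in least squares.

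On (19), some member $x'$ of the net fits the noiseless observations within distance two. Comparing the residuals of $\widehat x_b$ and $x'$ bounds $\|\mathbf A_b(\widehat x_b-x')\|$ by four plus twice the largest of $n^{O(1)}$ one-dimensional noise projections. Thus, outside a further event of probability $\eta/(4L)$,

$$\|\mathbf A_b(x_b^+-\widehat x_b)\|^2=O(\log n)\quad\text{for all }b. \tag{21}$$

Put $\mathbf e_b=\mathbf H(\chi_b\cdot(x_b^+-\widehat x_b))$. Expand the $n$-periodic extension of $\chi_b$ as $\sum_j\kappa_je^{2\pi\mathrm i\xi j/n}$. The coefficients with $|j|>n/20$ have negligible absolute sum.

Multiplying a DFT by $\chi_b$ combines cyclic time shifts with weights $\kappa_j$. Multiplying a configuration by $\chi_b$ combines ordinary time shifts with the same weights. On the middle third of the record, shifts with $|j|\le n/20$ stay where $w_0=1$. Hence (21) shows that $\mathbf e_b$ has energy $O(\log n)$ on the middle third.

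We extend this bound by an argument of Turán type. The sequence $\mathbf e_b$ is a sum of at most $2J$ undamped exponentials. Its annihilating recurrence gives, for every integer step $j$,

$$|\mathbf e_b[t]|\le4^J\max_{1\le i\le2J}|\mathbf e_b[t+ij]|.$$

Let $\mathcal T$ be an interval of length at least $n/4$, and let $t$ be within $|\mathcal T|/(16J)$ of it. There are $\Omega(n)$ steps $j$ for which all the points $t+ij$ lie in $\mathcal T$. Averaging over them gives

$$|\mathbf e_b[t]|^2=O(1/n)\sum_{t'\in\mathcal T}|\mathbf e_b[t']|^2.$$

Starting from the middle third and enlarging $\mathcal T$ a bounded number of times, we obtain

$$\max_{0\le t<n}|\mathbf e_b[t]|^2=O(n^{-1}\log n). \tag{22}$$

*4) Cancellation of the errors.* Let $B_b\ge2G$ be the distance from the support of $\chi_b$ to the endpoints of the band. Choose a taper $0\le w\le1$ as in step 1 that equals one except on $O(n\sqrt G/B_b)$ samples. Apply (20) to the sinusoids in $w\mathbf e_b$, and (22) to $(1-w)\mathbf e_b$. This gives

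$$\|(\mathbf I-\mathbf Q_I)\mathbf e_b\|^2\le c_b^2,\qquad c_b^2=O\Big(\frac{\sqrt G\log n}{B_b}\Big),\qquad\sum_bc_b^2=O\Big(\frac{\log^2n}{\sqrt G}\Big),$$

with deterministic $c_b$.

Let $\mathbf e_b'$ equal $(\mathbf I-\mathbf Q_I)\mathbf e_b$ when its norm is at most $c_b$, and zero otherwise. Under the unconditioned law of $(x,Y^\circ)$, it depends only on points and noise within $2G$ of $bG$. These vectors are therefore independent within each residue class of $b$ modulo five.

The centered sum over each class has expected norm at most $(\sum c_b^2)^{1/2}=o(1)$. The bounded differences inequality then gives $\|\sum_b(\mathbf e_b'-E\mathbf e_b')\|\le1$ except with negligible probability.

*5) The list.* The remaining signal $\mathbf H((1-\sum_b\chi_b)x_I)$ comes from points within $4G$ of the endpoints. On (19), it is within distance one of a fixed set $\mathcal C$ of size $n^{O(1)}$. The required list is

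$$(\mathbf I-\mathbf Q_I)\Big(\mathbf c+\sum_b\mathbf H(\chi_b\widehat x_b)\Big)+\sum_bE\mathbf e_b',\qquad\mathbf c\in\mathcal C.$$

Its failure probability is at most $\eta/L$.

In the real case, write $\operatorname{Re}(\alpha\mathbf h(\xi))=(\alpha\mathbf h(\xi)+\bar\alpha\mathbf h(-\xi))/2$. The mirror points are at distance at least $G$ from all bins used, so their contribution is negligible. White noise again has independent coefficients at those bins. We apply the construction to $2Y$ and take real parts, noting that $\mathbf Q_I$ is real. For $L$ snapshots, we take the product of the lists. ■

We now bound $r_I$. The Poisson second-moment formula and (15) give

$$E\|\mathbf Q_I\mathbf u_{I^c}\|^2\le L(K+1)sn\tau\le\eta.$$

At an internal node, let $\boldsymbol\Delta_j=\mathbf Q_{I_j}\mathbf u_{I_j^c}$ for $j=1,2$. Then $\ell_{I_j}=\varphi(\mathbf Q_{I_j}\mathbf z+\boldsymbol\Delta_j)$, and $\|\boldsymbol\Delta_j\|\le1$ except with probability $\eta$.

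Put $\mathbf Q'=\mathbf I-\mathbf Q_{I_1}-\mathbf Q_{I_2}$. Let $q_3$ be the average of

$$\varphi\big(\mathbf Q'(\mathbf y-\mathbf u_{I^c}-\mathbf c_1-\mathbf c_2)\big)$$

over the lists of Lemma 4 for the two children. The lists depend on the data only through $\mathbf Q_{I_1}\mathbf y$ and $\mathbf Q_{I_2}\mathbf y$. Thus, given $x_{I^c}$ and the auxiliary randomness, $q=Z_{I_1}Z_{I_2}q_3$ is a probability density in $\mathbf y$.

Since $\mathbf Q'\mathbf u_{I_j}=\mathbf Q'(\mathbf I-\mathbf Q_{I_j})\mathbf u_{I_j}$, we have, except with probability $2\eta$,

$$q_3\ge n^{-O(1)}\varphi(\mathbf Q'\mathbf z+\boldsymbol\Delta_3),\qquad\|\boldsymbol\Delta_3\|=O(1),$$

where $\boldsymbol\Delta_3$ is independent of $\mathbf Q'\mathbf z$. Use the identity in (18), followed by (10) and (11), integrating over $\mathbf Q'\mathbf z$ first. This gives $r_I\le n^{O(1)}$ except with probability $6\eta$.

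At a leaf, (19) makes $\mathbf u_I$ compressible with $R=O(\log n)$, so the leaf bound of Appendix B applies. The hypotheses of Lemmas 1 and 2 now hold for $M\ge n^{C'}$. ■

## Appendix D
## Proof of Theorem 3

Rescale so that the complex noise has unit variance, and put $\varrho=s/2$. Let $\mathbf u_1,\mathbf u_2$ be the signals of the two half circles. Set $\mathbf v_j=\mathbf u_j+n^{-1/2}\mathbf z_j$ with fresh standard complex noises. We apply this operation both to the true configuration and to the output of the method. It does not increase total variation.

Given the true frequencies, $(\mathbf v_1,\mathbf v_2,\mathbf y)$ is Gaussian with a covariance $\widehat{\mathbf C}\succeq\mathbf I/n$. The mean $\mathbf C$ of this covariance corresponds to independent Gaussian $\mathbf u_1,\mathbf u_2$ with covariances $\varrho\mathbf T$ and $\varrho(\mathbf I-\mathbf T)$. Here $\mathbf T$ is the $n\times n$ Toeplitz matrix whose symbol is the indicator of the first half circle.

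Independence of the frequencies gives $E\|\widehat{\mathbf C}-\mathbf C\|_F^2=O(n^2/K)$. The Kullback–Leibler divergence between the two Gaussians is at most $n^2\|\widehat{\mathbf C}-\mathbf C\|_F^2$. By Pinsker's inequality, the true law is within $o(1)$ of the Gaussian law $\Pi$ with covariance $\mathbf C$. The law produced by the method is therefore within $1/2+o(1)$ of $\Pi$.

In an eigenbasis of $\mathbf T$, the coordinates under $\Pi$ are independent. For an eigenvalue $\lambda\in(0,1)$, the covariance of $(u_1,u_2)$ given $\mathbf y$ is

$$\frac1{1+\varrho}\begin{pmatrix}\varrho\lambda(1+\varrho(1-\lambda))&-\varrho^2\lambda(1-\lambda)\\-\varrho^2\lambda(1-\lambda)&\varrho(1-\lambda)(1+\varrho\lambda)\end{pmatrix}.$$

Its correlation $\rho_0$ satisfies

$$1-\rho_0^2=\frac{1+\varrho}{(1+\varrho\lambda)(1+\varrho(1-\lambda))}\ge\frac1{1+\varrho}.$$

The ratio of $\rho_0^2$ to either diagonal entry is at most $\varrho$. The conditional correlation $\rho$ of $(v_1,v_2)$ therefore satisfies $0\le\rho_0^2-\rho^2\le2\varrho/n$.

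Let $\Pi_1,\Pi_2$ be the marginals of $\mathbf v_1,\mathbf v_2$ given $\mathbf y$. Let $\iota$ be the logarithm of their joint conditional density relative to $\Pi_1\otimes\Pi_2$. Each coordinate contributes $-\log(1-\rho^2)+\rho(E_1-E_2)$, where $E_1,E_2$ are independent unit exponential variables. Hence $\iota$ has mean

$$H_n=\log\det(\mathbf I+\varrho\mathbf T)+\log\det(\mathbf I+\varrho(\mathbf I-\mathbf T))-n\log(1+\varrho)+O(1)$$

and variance at most $2H_n$.

The Fisher–Hartwig formula for jumps with purely imaginary exponents [24] states in this case that each of the two log-determinants equals

$$\frac n2\log(1+\varrho)+\frac{\log^2(1+\varrho)}{2\pi^2}\log n+O(1).$$

Thus $H_n=\pi^{-2}\log^2(1+\varrho)\log n+O(1)$.

Given $\mathbf y$, let $\Gamma_j$ be the law of $\mathbf v_j$ for a uniformly chosen member of list $j$. By independence of the lists and a union bound over pairs, the conditional output law is at most $N'^2\,\Gamma_1\otimes\Gamma_2$. Put $t=H_n-8\sqrt{H_n}$, and consider the event

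$$\iota>t,\qquad d\Gamma_1/d\Pi_1\le16,\qquad d\Gamma_2/d\Pi_2\le16.$$

By the inequalities of Chebyshev and Markov, it has probability at least $27/32$ under $\Pi$. Its probability under the method is therefore at least $1/4$ for large $n$.

On the other hand, for every $\mathbf y$, its probability under the method is at most

$$256N'^2(\Pi_1\otimes\Pi_2)(\iota>t)\le256N'^2e^{-t}.$$

Hence $N'\ge e^{t/2}/32$, which is the claim. ■
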